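# Many-body interactions of vicious walkers in the transition from GUE to GOE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ Brownian particles started at one point and conditioned not to intersect up to time $T$. Katori and Tanemura showed that their distribution passes from GUE to GOE, both of which are gases with pair interactions. We ask how well the distribution at time $t$ can be approximated by a gas with arbitrary interactions among at most $k$ particles. Fix $k\ge2$ and put $s=1-t/T$. For large $N$ and $s\le c_kN^{-1/3}$, the smallest possible error in total variation is shown to be of order $\min\{1,N(Ns)^{k(k+3)/4}\}$. It tends to 1 when $N^{-1-4/[k(k+3)]}\ll s\ll N^{-1/3}$. In particular, no fixed $k$ suffices on the bulk crossover scale $s\sim1/N$. We also prove that, as $N\to\infty$ with $k$ fixed, the law of the paths becomes singular to that of every system of Brownian particles driven by $k$-body forces.

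## I. INTRODUCTION

Fisher's vicious walkers are random walkers whose paths are forbidden to meet [1]. Katori and Tanemura [2] took their diffusion limit with the prohibition lasting for a time $T$. They found that the particles are distributed like GUE eigenvalues for $t\ll T$, like GOE eigenvalues at $t=T$, and like the eigenvalues of the Pandey–Mehta two-matrix model [3] in between. They emphasized that a contact interaction thereby generates a Coulomb gas, and that for $T=\infty$ it generates the two-body forces of Dyson's model [4].

A functional limit theorem [5] and a matrix-valued realization [6] followed. The correlation functions show that the transition takes place at $s=1-t/T\sim N^{-1}$ in the bulk and at $s\sim N^{-1/3}$ at the edge [3,7,8]. Recently Campbell studied the counting fluctuations [9], and Eisley and Zhang proved universality of the crossover statistics [10]. The latter authors remark that the local limits are not those of a logarithmic gas with an intermediate $\beta$. That leaves open whether some other pair potential, of the kind used for other level statistics [11], or a few three- and four-body terms would describe the transition.

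This paper determines how far the description by a gas extends into the transition. The potentials may be arbitrary and may depend on $N$, on $t$ and on the particle labels. For fixed $k\ge2$ and $N\to\infty$ we show the following.

(i) If $s\ll N^{-1-4/[k(k+3)]}$, an explicit $k$-body gas is asymptotically exact. The exponents are $7/5,\ 11/9,\ 8/7,\dots$ for $k=2,3,4,\dots$

(ii) If $N^{-1-4/[k(k+3)]}\ll s\ll N^{-1/3}$, every $k$-body gas is asymptotically singular to the walkers.

(iii) For finite $T$, no analogue of Dyson's model with $k$-body forces approximates the paths in total variation.

Distances to families of $k$-body measures are familiar in information geometry [12], but we know of no earlier bounds on them for this model. The closest estimates are those of Feng, Tian and Wei on small GOE gaps [13], from whom we take the idea of merging nearby particles into one multiple charge. We also use monotonicity of nonintersecting paths in the manner of Corwin and Hammond [14], and the decoupling method for polynomial anticoncentration [15].

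## II. MODEL AND $k$-BODY GASES

### A. Definitions and results

By scaling we take $T=1$, so that $t=1-s$. Let $W_N=\{y_1<\dots<y_N\}$ and $h(y)=\prod_{i<j}(y_j-y_i)$. Let $\mathcal N(s;y)$ be the probability that independent Brownian motions started from $y$ do not meet during time $s$. We use $h$ and $\mathcal N$ for any number of particles. The walkers start at the origin and satisfy [2,5]

$$dX(t)=\nabla\log\mathcal N(1-t;X(t))\,dt+dB(t).\tag{1}$$

We write $y=X(t)$ and $z=X(1)$. The density of $y$ on $W_N$ is

$$g(y)\propto e^{-|y|^2/2t}\,h(y)\,\mathcal N(s;y),\tag{2}$$

and $z$ has the GOE density $c_Ne^{-|z|^2/2}h(z)$. Given $y$, the later paths are Brownian motions conditioned not to meet.

A *$k$-body gas* is a probability density of the form

$$q(y)=\prod_{S\subset\{1,\dots,N\},\ |S|\le k}\phi_S\big((y_i)_{i\in S}\big)\tag{3}$$

on $W_N$, with measurable $\phi_S$ taking values in $[0,\infty)$. Let $\|\cdot\|$ denote total variation distance, normalized to be at most 1. Let $d_k=\inf_q\|g-q\|$, where $q$ runs over all $k$-body gases. Put

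$$m=k+1,\qquad\gamma=\frac{k(k+3)}2=\binom m2+m-1,\qquad\Lambda=N(Ns)^{\gamma/2}.\tag{4}$$

**Theorem 1.** *For each $k\ge2$ there are $c,C>0$ such that, for $N\ge C$ and $0<s\le cN^{-1/3}$,*

$$c\min\{\Lambda,1\}\le d_k\le C\Lambda.\tag{5}$$

*If $\Lambda\to\infty$ and $sN^{1/3}\to0$ with $k$ fixed, then $d_k\to1$. For $k=2$ the upper bound is achieved by*

$$q_{\rm pair}(y)\propto e^{-|y|^2/2t}\prod_{i<j}(y_j-y_i)\,\operatorname{erf}\Big(\frac{y_j-y_i}{2\sqrt s}\Big),\qquad \operatorname{erf}x=\frac2{\sqrt\pi}\int_0^xe^{-u^2}du.\tag{6}$$

A *$k$-body force* is a vector field $b(t,x)$ each of whose components is a finite sum of real measurable functions of $t$ and at most $k$ coordinates of $x$.

**Theorem 2.** *Fix $k\ge2$. Let $P_N$ be the law of (1) on $[0,1]$. Let $Q_N$ be the law of any weak solution of $dY=b_N(t,Y)dt+dB$ on $[0,1]$, where $b_N$ is a $k$-body force. Then $\|P_N-Q_N\|\to1$ as $N\to\infty$.*

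### B. Tools

Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $k$.

*Matrix representation* [6]. The process $X$ is the spectrum of a Hermitian matrix $\Xi$ whose real part is a symmetric Brownian matrix and whose imaginary part is an antisymmetric Brownian bridge. The matrix $\Xi(t)-t\,\Xi(1)$ is a GUE matrix of variance $ts$, independent of $\Xi(1)$. The usual Gaussian norm estimate shows that, for $r\ge C\sqrt N$, some walker leaves $[-r,r]$ with probability at most $Ce^{-cr^2}$.

*Monotonicity.* Consider Brownian motions with free ends, conditioned to be ordered and to stay between two barriers. Their law increases stochastically with the starting points and with the barriers (cf. [14]). On a finite time grid this is the Holley–Preston inequality [16], because the Gaussian kernel is totally positive and the constraints define a lattice. Refining the grid gives the statement, and coincident starting points are included as a limit.

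*Log-concavity* [17]. The function $\mathcal N(s;\cdot)$ and the joint density of $(y,z)$ are log-concave. Hence [18] every nonzero linear function $\xi$ of $(y,z)$ satisfies

$$P(|\xi|\le\eta\,E|\xi|)\le C\eta\qquad(\eta>0).\tag{7}$$

We also use the Brascamp–Lieb inequality $\operatorname{Var}F\le E\langle\nabla F,(\operatorname{Hess}U)^{-1}\nabla F\rangle$. It holds for a density $e^{-U}$ on a convex set when $\operatorname{Hess}U>0$.

*GOE estimates.* Put $\mu_j=Ey_j$, $\nu_j=Ez_j$ and $\ell_j=N^{-1/6}j^{-1/3}$. The Appendix proves

$$\nu_{j+1}-\nu_j\ge c\,\ell_j,\qquad\nu_j-\nu_1\le Cj\ell_j,\tag{8}$$

$$\sum_iP(z_{i+k}-z_i\le r)\le CN(r\sqrt N)^\gamma\qquad(r>0).\tag{9}$$

## III. SCREENING AND SPACINGS

### A. Screening

Let $\kappa\ge0$. Call a point $x$ a *$\kappa$-cut* of a configuration if, on each side of $x$ and for every $j$, the $j$th nearest particle is at distance at least $\sqrt s\,(\kappa+R_0\sqrt j)$. Here $R_0$ is a large absolute constant. A cut remains a cut when particles are deleted.

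We claim that, if $y^-$ and $y^+$ are the parts of $y$ on the two sides of a $\kappa$-cut, then

$$1-4e^{-\kappa^2/2}\le\frac{\mathcal N(s;y)}{\mathcal N(s;y^-)\,\mathcal N(s;y^+)}\le1,\tag{10}$$

whatever the number of particles.

The ratio is the probability that the two parts avoid each other when each is conditioned separately. It therefore suffices to show that the left part reaches $x$ with probability at most $2e^{-\kappa^2/2}$.

Take $s=1$ and $x=0$. Let group $l\ge0$ consist of the particles of ranks $2^l\le j<2^{l+1}$, and put $w_l=R_02^{l/2}$. By monotonicity we may raise the starting points of group $l$ into $[-\kappa-w_l,-\kappa-w_l+1]$.

Now run the groups independently, each conditioned only on its own survival. By monotonicity and the matrix representation, group $l$ strays more than $w_l/10$ from its starting interval with probability at most $Ce^{-cR_0^22^l}$. For large $R_0$, the groups thus avoid one another with probability at least $1/2$. Group 0 is a free Brownian motion, which reaches 0 with probability at most $e^{-\kappa^2/2}$. Conditioning on mutual avoidance at most doubles this probability, and (10) follows.

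The same interpretation of the ratio shows that the joint law of the paths is within $4e^{-\kappa^2/2}$ of that of the two independent parts.

### B. Comparison of the times $t$ and $T$

Next we prove

$$E[z_{i+1}-z_i\mid y]\le y_{i+1}-y_i+\sqrt{6s},\tag{11}$$

$$|(\mu_{i+1}-\mu_i)-(\nu_{i+1}-\nu_i)|\le\sqrt{6s},\qquad\sum_{i\le j}\mu_i\ge\sum_{i\le j}\nu_i.\tag{12}$$

Condition on $y$, on the path $X_i+X_{i+1}$ and on all other paths. The gap $r=X_{i+1}-X_i$ is then a Brownian motion of variance 2, conditioned to stay between 0 and an upper barrier. Removing the upper barrier increases it. Without that barrier its drift is at most $2/r$, since erf is concave on $[0,\infty)$. Itô's formula then shows that $Er^2$ grows at rate at most 6, which gives (11).

For Dyson's model $dx_i=dB_i+\frac\beta2\sum_{j\ne i}(x_i-x_j)^{-1}dt'$, the gaps $r_i=x_{i+1}-x_i$ obey

$$dr_i=d(B_{i+1}-B_i)+\Big[\frac\beta{r_i}-\frac\beta2\sum_{j\ne i,i+1}\frac{r_i}{(x_{i+1}-x_j)(x_i-x_j)}\Big]dt',\tag{13}$$

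and every term of the sum is positive. By the matrix representation, $y$ has the law of this model with $\beta=2$, run from $tz$ for time $ts$. The same use of Itô's formula gives $\mu_{i+1}-\mu_i\le\nu_{i+1}-\nu_i+\sqrt{6s}$. Together with (11), this proves the first part of (12).

Raising the lowest $j$ starting points together can only reduce $\mathcal N$. By (1), the drift of $X_1+\dots+X_j$ is therefore nonpositive, which proves the second part.

Let $D_i=(y_{i+k}-y_i)/\sqrt s$ and $r\ge1$. On $\{D_i\le r\}$, (11) and Markov's inequality give $z_{i+k}-z_i\le Cr\sqrt s$ with conditional probability at least $1/2$. Hence (9) yields

$$\sum_iP(D_i\le r)\le C\Lambda r^\gamma\qquad(r\ge1).\tag{14}$$

### C. Regular indices

Let $1\le n\le N/2$ and $\ell=\ell_n$. Assume $\ell\ge L_0\sqrt s$, where $L_0$ is a large absolute constant. We claim that

$$\mu_n-\mu_1\le Cn\ell,\qquad|\mu_j-\mu_i|\ge c\,\ell\,|j-i|^{2/3}\quad(i\le n,\ j\le N).\tag{15}$$

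Call $i$ *$K$-regular* if

$$|y_j-y_i|\ge\ell\,|j-i|^{3/5}/K\tag{16}$$

for all $j$. Granting (15), apply (7) at the distances $|j-i|=2^l$ and sum over $l$. Since $3/5<2/3$, this gives

$$P(i\text{ is not }K\text{-regular})\le C/K\qquad(i\le n).\tag{17}$$

The first bound in (15) follows from (8) and (12). For the second, suppose for the moment that

$$\mu_1\le\nu_1+\ell_1.\tag{18}$$

By (12) and (8), $\mu_j\ge j^{-1}\sum_{i\le j}\nu_i\ge\nu_1+cj\ell_j$ for $j\ge2$. Since $\ell_1\le n\ell$, there is a constant $C_1\geq1$ such that

$$\mu_j-\mu_n\ge cj\ell_j-Cn\ell\ge c'\ell j^{2/3}\qquad(j\ge C_1n).$$

Each mean gap with index below $C_1n$ is at least $cC_1^{-1/3}\ell-\sqrt{6s}\ge c'\ell$. Thus (18) implies (15).

It remains to prove (18). The mean $\mu_1$ is continuous in $s$ and equals $\nu_1$ at $s=0$. If (18) failed, it would hold with equality at a smaller $s$. At that $s$ we can use (17) with $n=1$, so the index 1 is $K$-regular with probability at least $0.9$ for an absolute constant $K$.

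On this event $y_1+\ell_1/(2K)$ is a 4-cut, provided $L_0$ is large. The first walker is then within $4e^{-8}$ of a free Brownian motion in law, so $P(|z_1-y_1|\le2\sqrt s)\ge1/2$. Now (7) gives $\ell_1=E(y_1-z_1)\le C\sqrt s$. This contradicts $\ell_1\ge L_0\sqrt s$ for large $L_0$, and (15) is proved.

## IV. CONSTRUCTION OF $k$-BODY GASES

Here we prove the upper bounds in Theorem 1. We may assume that $\Lambda$ is smaller than a suitable constant.

### A. Truncation of the survival probability

Let $\mathcal N_{i,j}=\mathcal N(s;y_i,\dots,y_j)$, with $\mathcal N_{i,j}=1$ for $j\le i$. For $i<j$ put

$$V_{ij}=\log\frac{\mathcal N_{i,j-1}\,\mathcal N_{i+1,j}}{\mathcal N_{i,j}\,\mathcal N_{i+1,j-1}},\qquad\text{so that}\qquad-\log\mathcal N_{a,b}=\sum_{a\le i<j\le b}V_{ij}.\tag{19}$$

The ratio $\mathcal N_{i,j}/\mathcal N_{i,j-1}$ is the probability that a free path from $y_j$ stays above the conditioned walkers $i,\dots,j-1$. Walker $i$ is a lower barrier for the others, so removing it increases this probability. Hence $V_{ij}\ge0$.

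Define

$$\widetilde{\mathcal N}=\exp\Big(-\sum_{0<j-i<k}V_{ij}\Big),\qquad A_R=\{y\in W_N:\min_iD_i\ge R\},\qquad F=\sum_iD_i^{-\gamma-1}.$$

For a large constant $R$ we have

$$0\le\log(\widetilde{\mathcal N}/\mathcal N)\le F\qquad\text{on }A_R.\tag{20}$$

To see this, take the midpoint of the largest gap among $y_i,\dots,y_{i+k}$. The $j$th particle on either side is at distance at least $\sqrt s\,(D_i/(2k)+R\lfloor(j-1)/k\rfloor)$. The midpoint is therefore a $D_i/(4k)$-cut.

By (19), minus the logarithm of the ratio in (10) is the sum of all $V_{ab}$ that straddle the cut. These include every $V_{ij}$ with $j\ge i+k$. Thus

$$\sum_{j\ge i+k}V_{ij}\le8e^{-D_i^2/(32k^2)}\le D_i^{-\gamma-1},$$

and summing over $i$ gives (20).

### B. Normalization

By (14), $P(A_R^c)\le C\Lambda$ and $E[F;A_R]\le C\Lambda$. To exclude that the truncation puts a large mass on rare configurations, we need the stronger bound

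$$E[e^F-1;A_R]\le C\Lambda.\tag{21}$$

Consider the quadratic form

$$\mathcal Q(\xi)=\sum_i\frac{(\xi_{i+k}-\xi_i)^2}{(y_{i+k}-y_i)^2}.$$

The factor $h$ in (2) and the log-concavity of $\mathcal N$ give $\operatorname{Hess}(-\log g)\ge\mathcal Q+|\xi|^2$. On $A_R$, with $R$ large, differentiation and the Cauchy–Schwarz inequality give

$$\operatorname{Hess}F\le\tfrac12\mathcal Q,\qquad(\xi\cdot\nabla F)^2\le\tfrac12F\,\mathcal Q(\xi).$$

For $0\le\theta\le1$, let $E_\theta$ refer to the density proportional to $ge^{\theta F}$ on the convex set $A_R$. The Brascamp–Lieb inequality yields

$$\partial_\theta E_\theta F=\operatorname{Var}_\theta F\le E_\theta F.$$

Hence $\log E_0e^F=\int_0^1E_\theta F\,d\theta\le e\,E_0F\le C\Lambda$, which proves (21).

By (20) and (21), the function $g\,\mathbf 1_{A_R}\widetilde{\mathcal N}/\mathcal N$ is within $C\Lambda$ of $g$ in $L^1$. It is proportional to $e^{-|y|^2/2t}h\,\widetilde{\mathcal N}\,\mathbf 1_{A_R}$. Each retained $V_{ij}$ involves at most $k$ coordinates, and $\mathbf 1_{A_R}$ is a product of pair factors. After normalization we have a $k$-body gas, so $d_k\le C\Lambda$.

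### C. The pair gas

Let $k=2$, and let $\Pi$ be the product of error functions in (6). Its factors with $j=i+1$ make up $\widetilde{\mathcal N}$. On $A_R$ the remaining factors satisfy

$$0\le\log(\widetilde{\mathcal N}/\Pi)\le C\sum_ie^{-D_i^2/4}\le F$$

for large $R$. Thus $|\log(\Pi/\mathcal N)|\le F$ on $A_R$, and (21) gives $\|q_{\rm pair}(\,\cdot\mid A_R)-g\|\le C\Lambda$. In particular, by (14),

$$q_{\rm pair}(A_{2R})/q_{\rm pair}(A_R)\ge1-C\Lambda.$$

The measure $q_{\rm pair}$ is log-concave, and $\frac12W_N+\frac12A_{2R}\subset A_R$. Therefore $q_{\rm pair}(A_R)^2\ge q_{\rm pair}(A_{2R})$, so that $q_{\rm pair}(A_R)\ge1-C\Lambda$. We conclude that $\|q_{\rm pair}-g\|\le C\Lambda$.

## V. LOWER BOUNDS

We first show that an isolated cluster of $m=k+1$ walkers has a nonzero $m$-body interaction. We then show that many such clusters cannot be imitated by a $k$-body gas, and finally we find them among the $N$ walkers.

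### A. One cluster

Let $m\ge3$ and $\Phi(u)=\log\mathcal N(1;u)$ for $u\in W_m$. We claim that *neither $\partial_1\cdots\partial_m\Phi$ nor $\partial_1\cdots\partial_m(\partial_1\Phi)$ vanishes identically on a nonempty open set.*

The Karlin–McGregor determinant and the Harish-Chandra formula, as used in [2], give

$$\frac{\mathcal N(1;u)}{h(u)}\propto e^{-|u|^2/2}\int_{W_m}dw\,h(w)e^{-|w|^2/2}\int_{U(m)}dU\,e^{\operatorname{tr}[\operatorname{diag}(u)U\operatorname{diag}(w)U^\dagger]}.$$

So $\Psi=\Phi-\log h$ extends to a symmetric real-analytic function on $\mathbb R^m$. Its value at 0 is $-\log\bar c_m$, where

$$\bar c_j=\pi^{j/2}\prod_{i=1}^j\frac{\Gamma(i)}{\Gamma(i/2)},\qquad\bar c_0=1,$$

is the constant in the generalized Imhof relation of [2].

Suppose the claim fails. The operator $\partial_1\cdots\partial_m$ annihilates $\log h$, so by analyticity and symmetry $\partial_1\cdots\partial_m\Psi$ equals a constant $\alpha$. Integrating over $\prod_{a=1}^m[0,a\lambda]$ gives

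$$\alpha\,m!\,\lambda^m=\sum_{S\subset\{1,\dots,m\}}(-1)^{|S|}\Psi(u^S),\tag{22}$$

where $u^S_a=0$ for $a\in S$ and $u^S_a=a\lambda$ otherwise.

Apply (10) at the points $(a+\frac12)\lambda$, $0\le a<m$. It holds uniformly as the coordinates in $S$ tend to 0. As $\lambda\to\infty$ we obtain

$$\Psi(u^S)=-\log\bar c_{|S|}-\sum_{a<b,\ \{a,b\}\not\subset S}\log|u_b^S-u_a^S|+o(1).$$

The pair terms cancel in (22), because $m\ge3$. The right side of (22) thus has a finite limit, which forces $\alpha=0$ and

$$\sum_{j=0}^m(-1)^j\binom mj\log\bar c_j=0.$$

By the duplication formula, $\bar c_j/\bar c_{j-1}=2^{j-1}\Gamma((j+1)/2)$. The last sum is therefore, up to sign, a finite difference of order $m-1\ge2$ of $\log\Gamma((j+1)/2)$. It cannot vanish, since the derivatives of $\log\Gamma$ of order at least two have no positive zeros. This contradiction proves the claim.

### B. Independent clusters

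Let $\mathcal B=\prod_{a=1}^m[2a,2a+1]\subset W_m$. Let $\rho$ be the probability density on $\mathcal B$ proportional to $he^\Phi$, and let $\varphi$ be either $\log\rho$ or $\partial_1\Phi$. Suppose that $G$ is a sum of real measurable functions, each depending on at most $k$ of the $mM$ coordinates of $(u^1,\dots,u^M)\in\mathcal B^M$. Then

$$\rho^{\otimes M}\Big(\Big|\sum_{p=1}^M\varphi(u^p)-G\Big|\le r\Big)\le C\,(r/\sqrt M)^{2^{-m}}\qquad(r\ge1).\tag{23}$$

For the proof, write $\rho$ as a mixture in which the uniform law on $\mathcal B$ has positive weight. Condition on which clusters are drawn from the uniform law, and on the values of the other clusters. Let $U_a$ be the vector of $a$th coordinates of the uniform clusters. Then $U_1,\dots,U_m$ are independent. Take independent copies $U_1',\dots,U_m'$.

Apply the Cauchy–Schwarz inequality once for each $a$. It bounds the $2^m$th power of the conditional probability in (23) by the probability that the event holds for all $2^m$ choices between $U_a$ and $U_a'$.

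The alternating sum over these choices annihilates $G$, because each term of $G$ omits some $U_a$. What remains is $\sum_p\Delta_p$, where $\Delta_p$ is the $m$-fold mixed difference of $\varphi$ for a uniform cluster and is zero otherwise. Removing the conditioning by Jensen's inequality, we find that the $2^m$th power of the left side of (23) is at most $P(|\sum_p\Delta_p|\le2^mr)$.

The $\Delta_p$ are independent, identically distributed, bounded and symmetric. By Sec. V A they are not almost surely zero. The Berry–Esseen theorem now gives (23).

Let $q$ be a $k$-body gas on $\mathcal B^M$. The set where $q/\rho^{\otimes M}\notin[e^{-r},e^r]$ contributes at most $2e^{-r}$ to $\int\min(q,\rho^{\otimes M})$. On the rest we use (23) with $G=\sum_S\log\phi_S$, replacing $\log0$ by 0. Taking $r=\log M$ gives

$$\omega_M:=\sup_q\int\min(q,\rho^{\otimes M})\longrightarrow0\qquad(M\to\infty).\tag{24}$$

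Since $\|q^{\otimes M}-\rho^{\otimes M}\|\le M\|q-\rho\|$, it follows also that $\rho$ itself is at a distance $d_*>0$ from the $k$-body gases on $\mathcal B$.

### C. Clusters among the walkers

By a *cell* we mean a subset of $W_N$ in which $M$ disjoint blocks of $m$ consecutive coordinates range over boxes $(x_p,\dots,x_p)+\sqrt s\,\mathcal B$, while all other coordinates are fixed. We identify a cell with $\mathcal B^M$ and write $i_p$ for the first index of block $p$. Put $\Theta=\min\{\Lambda,(Ns^3)^{-1/2}\}$.

**Proposition.** *Given $k$, $M$ and $\varepsilon,\eta\in(0,1]$, there is $c_1>0$ with the following property. If $N\ge1/c_1$ and $Ns^3\le c_1$, there is a set $\Omega\subset W_N$, measurably partitioned into cells, such that:*

*(a) on each cell, the conditional density of $g$ is within a factor $e^{\pm\eta}$ of $\rho^{\otimes M}$;*

*(b) on each cell, $|\sqrt s\,\partial_{i_p}\log\mathcal N(s;y)-\partial_1\Phi(u^p)|\le\eta$ for every $p$;*

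*(c) $P(\Omega)\ge(1-\varepsilon)P(Z\ge M)$ for a binomial variable $Z$ of mean at least $c_1\Theta$.*

The proof uses large constants $K$, $K'$ and $L\ge L_0$, chosen in this order. Put

$$n=\big\lfloor\min\{N/2,\ L^{-3}(Ns^3)^{-1/2}\}\big\rfloor,\qquad\ell=\ell_n\ge L\sqrt s.$$

For small $c_1$ we have $n\ge10m$. Call the indices $i\le n$ with $i\equiv1\pmod{m+1}$ *walls*. The $m$ indices between two successive walls form a *block*. The coordinates outside all blocks form the *skeleton*.

*Step 1: the conditional law of a block.* Call a block *spaced* if its walls are at distance at most $K\ell$ and both satisfy (16) for all skeleton indices $j$. This depends only on the skeleton.

For a spaced block, let $I$ be the interval between its walls, and let $J$ be $I$ with a piece of length $\ell/(2K)$ removed at each end. Then $|J|\ge\ell/K$. From any point within $\ell/(4K)$ of $J$, the $j$th particle outside the block on either side is at distance at least $c\ell j^{3/5}/K$. This holds however the other blocks are filled.

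Consequently, when the block coordinates $v$ lie in $J^m$ and $L$ is large, the two points at distance $\ell/(4K)$ from $J$ are $\kappa$-cuts with $\kappa=cL/K$.

Given all other coordinates, the density of $v$ is proportional to

$$h(v)\,\frac{\mathcal N(s;y)}{\mathcal N(s;y^-)\mathcal N(s;y^+)}\prod_{a=1}^mf(v_a),\qquad f(x)=e^{-x^2/2t}\prod_{j\notin\text{block}}|x-y_j|,\tag{25}$$

where $y^\pm$ are the particles on the two sides of the block. The ratio is always at most 1. By (10), on $J^m$ it is within a factor 2 of $\mathcal N(s;v)$.

The function $\log f$ is concave on $I$, and $|(\log f)''|\le C_K\ell^{-2}$ on $J$. Refilling the other blocks changes $(\log f)'$ on $J$ by at most $4mK/\ell$, because the oscillations of $1/(x-\cdot)$ over their intervals telescope. Hence there is a number $\sigma$, determined by the skeleton, with

$$|(\log f)'-\sigma|\le C_K/\ell\qquad\text{on }J.\tag{26}$$

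The constants $C_K$ do not depend on $L$.

*Step 2: the slope $\sigma$.* On $J^m$, the density (25) is proportional to $h(v)\mathcal N(s;v)e^{\sigma\sum v_a}$ up to a factor $C_K$. If both walls are $K$-regular, then $v$ is at distance at least $\ell/K$ from them. The set of such $v$ stays in $J^m$ when translated by $\ell/(2K)$ in the direction of $\sigma$. Its conditional probability is therefore at most $C_Ke^{-|\sigma|\ell/(2K)}$.

Call a block *good* if it is spaced and $|\sigma|\le K'/\ell$. By (17) and the first bound in (15), the expected fraction of blocks that are not good is at most $C/K+C_Ke^{-K'/(2K)}$. Choose $K$ and then $K'$ to make this at most $\varepsilon/2$. With probability at least $1-\varepsilon$, at least half of the blocks are then good. From now on, constants may depend on $K$ and $K'$.

*Step 3: formation of clusters.* Let $x_0$ be the midpoint of $I$ in a good block. By (26) and concavity, $f\ge cf(x_0)$ on $J$ and $f\le Cf(x_0)$ on $I$. Since $\binom m2+m=\gamma+1$, the normalized density (25) is at least

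$$c\,\ell^{-\gamma-1}h(v)\,\mathcal N(s;v)\qquad\text{on }J^m\cap W_m.$$

Using only the skeleton, choose at least $c\ell/\sqrt s$ disjoint boxes $(x,\dots,x)+\sqrt s\,\mathcal B$ whose $\sqrt s$-neighborhoods lie in $J^m$. Call the good block *active* if $v$ lies in one of them. Each box has conditional probability at least $c(\sqrt s/\ell)^{\gamma+1}$. The block is thus active with conditional probability at least $c(\sqrt s/\ell)^\gamma$, whatever the other blocks do.

When half of the blocks are good, the number of active blocks therefore dominates a binomial variable of mean at least $cn(\sqrt s/\ell)^\gamma$. This is at least a constant times $\Lambda$ if $n=\lfloor N/2\rfloor$, and at least an $L$-dependent constant times $(Ns^3)^{-1/2}$ otherwise. Let $\Omega$ be the event that at least $M$ blocks are active. Then (c) holds.

*Step 4: the cells.* Partition $\Omega$ by fixing the labels of the first $M$ active blocks, their boxes, and all remaining coordinates. Moving a block within its box does not change which blocks are active, so the parts are cells.

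Applying (10) at the $2M$ cuts gives

$$\log\mathcal N(s;y)=\text{const}+\sum_p\Phi(u^p)+O(Me^{-\kappa^2/2})\tag{27}$$

on the cell, and also on its $1/4$-neighborhood in the variables $u$. By (26), the logarithm of $e^{-|y|^2/2t}h(y)/\prod_ph(u^p)$ varies by $O(M/L)$ over the cell. These two estimates give (a) for large $L$.

If a concave function is within $\delta\le1/16$ of a function with bounded second derivatives, their partial derivatives differ by $O(\sqrt\delta)$. This follows from difference quotients of step $\sqrt\delta$. Thus (27) also gives (b) for large $L$, and the Proposition is proved.

### D. Distance from $k$-body gases

We now finish the proof of Theorem 1. Let $q$ be a $k$-body gas, and let $\bar g$ and $\bar q$ be the integrals of $g$ and $q$ over a cell. If $\bar q>0$, the normalized restriction of $q$ is a $k$-body gas on $\mathcal B^M$.

Take $\eta=1$. By (a) and (24), the integral of $\min(g,q)$ over the cell is at most $e\,\omega_M(\bar g+\bar q)$. Integrating over the cells gives

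$$1-d_k\le1-P(\Omega)+2e\,\omega_M.$$

If $\Lambda\to\infty$ and $Ns^3\to0$, then $\Theta\to\infty$, and (c) gives $\limsup(1-d_k)\le\varepsilon+2e\,\omega_M$. Since $\varepsilon$ and $M$ are arbitrary, $d_k\to1$.

Next take $M=1$, $\varepsilon=1/2$ and $e^\eta-1\le d_*/2$. On each cell with $\bar q>0$,

$$\int|g-q|\ge\bar g\,\|g/\bar g-q/\bar q\|\ge\bar g\,d_*/2,$$

and the resulting bound is trivial if $\bar q=0$. Hence

$$d_k\ge d_*P(\Omega)/4\ge d_*(1-e^{-c_1\Theta})/8.$$

Since $Ns^3\le1$, we have $\min\{\Theta,1\}=\min\{\Lambda,1\}$. This is the lower bound in (5).

### E. Distance from $k$-body dynamics

To prove Theorem 2, put $w=b_N-\nabla\log\mathcal N$ and consider the times with $N^{-1}\le s\le N^{-1/2}$. For these, $\Theta\ge N^{1/4}$.

Given $\varepsilon$, choose $M$ so that the right side of (23) with $r=2$ is at most $\varepsilon$, and take $\eta=1/M$. If $\sqrt s\,|w|\le1/M$ at a point of a cell, then (b) gives

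$$\Big|\sum_p\partial_1\Phi(u^p)-\sqrt s\sum_p(b_N)_{i_p}\Big|\le2.$$

By (a), (c) and (23), we get $P_N(s|w|^2\le M^{-2})\le5\varepsilon$ at each of these times, once $N$ is large. The measure $ds/s$ gives this time interval the mass $\frac12\log N$. By Markov's inequality, with $P_N$-probability at least $1-10\varepsilon$,

$$\int|w|^2dt\ge2H,\qquad H=\frac{\log N}{8M^2}.$$

Let $\tilde w$ equal $w$ when the time is in this interval, the configuration is in $W_N$, and $|w|\le R$. Let it be zero otherwise. For $R$ large enough, depending on $N$ and $b_N$, we have $\int|\tilde w|^2dt\ge H$ with $P_N$-probability at least $1-11\varepsilon$. Let $\tau$ be the first time this integral reaches $H$, with $\tau=1$ if it never does. Set

$$\mathcal S=\int_0^\tau\tilde w\cdot(dX-\nabla\log\mathcal N\,dt).$$

The coordinate process is a semimartingale under both laws, so this integral has a common version.

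Under $P_N$, the variable $\mathcal S$ has mean zero and variance at most $H$. Under $Q_N$, the same is true of $\mathcal S-\int_0^\tau|\tilde w|^2dt$. By Chebyshev's inequality, the event

$$\Big\{\int_0^\tau|\tilde w|^2dt=H,\ \ \mathcal S\le H/2\Big\}$$

has $P_N$-probability at least $1-11\varepsilon-4/H$ and $Q_N$-probability at most $4/H$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves Theorem 2.

## VI. CONCLUDING REMARKS

The transition found in [2] joins two Coulomb gases, but at $s\sim1/N$ it passes through distributions that are far from every gas with interactions of bounded order. The obstruction is a cluster of $k+1$ walkers within the diffusion length $\sqrt{T-t}$. For $s\ll1/N$ such clusters are found in the bulk. For $1/N\ll s\ll N^{-1/3}$ our proof finds them near the edge, where the spacing is comparable to that length. The lower bound is thus consistent with GUE local statistics in the bulk.

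Three questions are not settled here. We prove nothing for $s\gg N^{-1/3}$, where we expect a long-ranged pair interaction to become accurate again. For $k\ge3$ our approximating gas uses the order of the particles, and we do not know whether symmetric potentials attain the same thresholds, as (6) does for $k=2$. Finally, $k$ is fixed throughout, so the rate at which it must grow with $N$ at $s\sim1/N$ remains to be found.

## APPENDIX: TWO ESTIMATES FOR GOE

### 1. Mean gaps

We use the following known fact. Along any sequence with $j\to\infty$ and $j\le N$, the ratio $(z_j-z_1)/(j\ell_j)$ lies between two absolute positive constants with probability tending to 1.

Indeed, the extreme eigenvalues are within $O(N^{-1/6})$ of $\pm\sqrt{2N}$ in probability [19]. For $j\asymp N$ the fact then follows from the semicircle law. For $j=o(N)$ it follows from the leading order of O'Rourke's theorem [20], namely $z_j+\sqrt{2N}\sim\sqrt{2N}\,(3\pi j/(4\sqrt2N))^{2/3}$ in probability.

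With (7), we obtain $cj\ell_j\le\nu_j-\nu_1\le Cj\ell_j$ for $j_0\le j\le N$, where $j_0$ is absolute. The upper bound extends to $j<j_0$ because $\nu_j$ increases with $j$.

For individual gaps we use the gap monotonicity of Dyson's model (cf. [21]). The drift of $r_i$ in (13) increases with every other gap, and it decreases when particles are added outside. Take $\beta=1$. Couple a system of $N$ particles with $N$ consecutive particles of a system of $N'$ particles, using the same initial gaps and the same noise. The comparison theorem for cooperative systems shows that the gaps of the smaller system stay larger.

After division by $\sqrt{t'}$, both systems converge in law to GOE as $t'\to\infty$. Denoting the means for size $N'$ by primes, we get

$$\nu_{j+1}-\nu_j\ge\nu'_{a+1}-\nu'_a\qquad(j\le a\le j+N'-N).$$

Take $N'=(L+1)N$ with an integer $L\ge j_0$, and sum over $j\le a<Lj$. This gives

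$$(L-1)\,j\,(\nu_{j+1}-\nu_j)\ge\nu'_{Lj}-\nu'_j\ge(cL^{2/3}-C)\,N'^{-1/6}j^{2/3}.$$

A large absolute $L$ completes the proof of (8).

### 2. Clusters

Single out $m$ eigenvalues $x_1<\dots<x_m$, and call the others $w\in W_{N-m}$. The GOE density becomes

$$c_N\,h(x_1,\dots,x_m)\prod_af(x_a)\;h(w)e^{-|w|^2/2},\qquad f(x)=e^{-x^2/2}\prod_j|x-w_j|.$$

Put

$$\mathcal Z=c_N\int_{\mathbb R}dx\int_{W_{N-m}}dw\;f(x)^m\,h(w)e^{-|w|^2/2}.$$

Since $\prod_af(x_a)\le\sum_af(x_a)^m$, the expected number of $m$-subsets of diameter at most $r$ is at most $Cr^\gamma\mathcal Z$. It remains to show that $\mathcal Z\le CN^{1+\gamma/2}$.

Let $\langle\cdot\rangle$ denote the average with respect to the normalized integrand of $\mathcal Z$, and let $S_l=\sum_j(x-w_j)^{-l}$. Integrate by parts in $x$ against $S_1-x$, and in each $w_j$ against $(x-w_j)^{-1}$. Since $m\ge3$, there are no boundary terms, and we obtain

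$$m\langle(S_1-x)^2\rangle=1+\langle S_2\rangle,\qquad(2m-1)\langle S_2\rangle=\langle(S_1-x)^2-x^2\rangle+2(N-m).$$

These give $\langle S_2\rangle\le N$. The region $S_2\le2N$ therefore carries at least half of $\mathcal Z$.

In that region put $x_a=x+e_a$, with $\sum_ae_a=0$ and $|e_a|\le(8N)^{-1/2}$. Then $|e_a|\le|x-w_j|/2$ for all $j$, so the $x_a$ are consecutive eigenvalues. The inequality $\log(1+v)\ge v-v^2$ for $|v|\le1/2$ gives

$$\prod_af(x_a)\ge f(x)^me^{-|e|^2(S_2+1/2)}\ge c\,f(x)^m.$$

Integrating over $e$, we see that the expected number of consecutive $m$-subsets is at least $cN^{-\gamma/2}\mathcal Z$. There are at most $N$ such subsets, so $\mathcal Z\le CN^{1+\gamma/2}$. This proves (9).
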